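\documentclass[authoryear,preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Tests with monotone power for kurtosis-ordered symmetric families with unknown centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
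Let $F$ and $G$ be continuous symmetric distributions with interval support, where $G$ is known, while the centre, scale and shape of $F$ are not. We ask whether one can test that $F$ has heavier tails than $G$ with a power function that is monotone in a kurtosis order, at a fixed sample size. The coupling argument that gives such tests for the convex transform order cannot work here. Nevertheless, we construct exact, unbiased and consistent tests with strictly monotone power, without moment conditions, in two settings: van Zwet's order on symmetric distributions, and Lawrence's weaker order on the unimodal ones. If $G$ has a continuous positive density on the line, every score test that is monotone to first order at $G$ is asymptotically equivalent to a randomised test with these properties. For van Zwet's order, this attains the local power envelope in any prescribed direction. For a normal reference, exact monotonicity costs no local power along ordered alternatives in the first setting, or along normal scale mixtures in the second. If symmetry is dropped from the first setting, or unimodality from the second, every test with monotone power has constant power on the absolutely continuous members of the class.
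\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
A basic question about an unknown cumulative distribution function (CDF) $F$ is how its shape compares with that of a reference CDF $G$. \cite{vanzwet} introduced two orders for this purpose, both free of location and scale. The convex transform order requires $G^{-1}\circ F$ to be convex, and it compares skewness. The second order, $\leq_s$, applies to symmetric distributions and compares kurtosis: it requires $G^{-1}\circ F$ to be concave to the left of the centre and convex to the right. \cite{lawrence} studied a weaker, star-shaped version, $\leq_r$, in which every normal scale mixture lies above the normal distribution. See \cite{balanda} and \cite{eberl} for accounts of these orders.

For the first order there is a developed theory of exact tests. Their main property is \textit{monotone power}: at a fixed sample size, the rejection probability increases as $F$ moves along the order. This gives both unbiasedness and control of the size over the whole one-sided null hypothesis. For an exponential reference, such tests go back to \cite{proschan} and \cite{bickel}; see \cite{barlow} for other references, and \cite{yanagimoto} for spread and tail orders. \cite{landobenjrada} obtained location and scale-invariant tests with monotone power for a general $G$, allowing heavy tails, by evaluating the empirical CDF at L-estimators. These results rest on one coupling argument, formulated in general by \cite{landotransform}. The statistic is \textit{isotonic}, meaning that a convex transformation of any sample moves it in a fixed direction.

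For kurtosis, the same argument can be applied to the absolute deviations from the centre, if the centre is known. If it is unknown, there are optimal invariant tests against parametric alternatives \citep{ferguson,uthoff,takemura}, but we are not aware of any test that has been shown to have monotone power. The difficulty is structural, since we show that no useful isotonic statistic exists. Hence, for a kurtosis order $\preceq$ and the location-scale family $\mathcal G$ of $G$, we consider
$$\mathcal H_0^G: F\preceq G\qquad\text{versus}\qquad \mathcal H_1^G: G\preceq F,\ F\notin\mathcal G,$$
and we determine whether monotone power is possible and what it costs. For continuous distributions with interval support, the answer to the first question is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Class & Order & Consistent tests with monotone power\\
\hline
symmetric & $\leq_s$ & exist\\
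symmetric unimodal & $\leq_r$ & exist\\
symmetric & $\leq_r$ & do not exist\\
no symmetry & $\leq_s$, centred at the median & do not exist\\
\hline
\end{tabular}
\end{center}
In the last two rows the reference is absolutely continuous. In the first two rows, if $G$ has a continuous positive density, the tests can be made asymptotically equivalent to any score test that is monotone to first order at $G$. In particular, there is a test of normality that is asymptotically equivalent to Pearson's kurtosis test and is exactly unbiased against all normal scale mixtures.

Our method moves the sample continuously from $F$ to a heavier-tailed distribution and examines the moments at which three observations become equally spaced. Some of these events push the test in the wrong direction, and each of them is compared with its mirror image. Several ingredients come from earlier work. The sign of $x_1+x_3-2x_2$ is the kernel of the triples test for symmetry \citep{randles}. Ratios of spacings of three and four observations were used by \cite{oja}, and ratios of quantile ranges are standard kurtosis measures \citep{ruppert}. The obesity index of \cite{cooke} also compares two spacings of four observations, but it equals $1/2$ for every continuous symmetric distribution. Splitting the sample into blocks to remove nuisance parameters follows \cite{moses}, and counting the observations below an L-estimator follows \cite{landobenjrada}.

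Section~\ref{prelim} contains the definitions and explains why the coupling argument fails. In Section~\ref{measures} we obtain kurtosis measures that have bounded unbiased estimators. Section~\ref{tests} constructs the tests and contains the main result, Theorem~\ref{main}. The impossibility results are in Section~\ref{negative}, and Section~\ref{normal} treats the normal reference. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Notations}
Monotonicity is meant in the weak sense, unless it is called strict. Let $\cP$ be the class of continuous CDFs whose support is an interval. For $F\in\cP$, put
$$R_F(z)=F^{-1}\big(\tfrac{1+z}2\big)-F^{-1}\big(\tfrac12\big),\qquad -1<z<1.$$
This function is continuous and strictly increasing. Throughout, $Z_1,Z_2,\ldots$ are independent and uniform on $(-1,1)$, so the $R_F(Z_i)$ form a sample from $F$, shifted to have median zero. Let $\cS\subset\cP$ be the class of symmetric distributions, for which $R_F$ is odd. Let $\cU\subset\cS$ be the unimodal ones, for which $R_F$ is also convex on $[0,1)$. Two distributions have the same \textit{type} if they differ only in location and scale.

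A sample $X_1,\ldots,X_n$ has order statistics $X_{j:n}$ and empirical CDF $\F_n$. A test is a measurable function $\phi:\R^n\to[0,1]$, with power $\beta_\phi(F)=\E_F\phi$. It is \textit{invariant} if it is unchanged by increasing affine maps of the data. The standard normal CDF is $\Phi$, and $c_\alpha=\Phi^{-1}(1-\alpha)$, where $\alpha\in(0,1)$.

\begin{definition}
For $F,H\in\cP$, write $F\leq_sH$ if $R_H\circ R_F^{-1}$ is concave on the negative part of its domain and convex on the positive part. For $F,H\in\cS$, write $F\leq_rH$ if $R_H/R_F$ is increasing on $(0,1)$.
\end{definition}
On $\cS$, the relation $\leq_s$ is van Zwet's order, and it implies $\leq_r$. Its extension to $\cP$ is due to \cite{macgillivray}.

\begin{definition}
A functional $\beta$ is \textit{monotone} on $(\cC,\preceq)$ if $\beta(F)\leq\beta(H)$ whenever $F,H\in\cC$ and $F\preceq H$. It is \textit{strictly monotone} if, in addition, equality holds only when $F$ and $H$ have the same type.
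\end{definition}
Our positive results concern two settings, each with a minimal sample size $n_0$:
$$\text{(S)}\quad(\cC,\preceq,n_0)=(\cS,\leq_s,4),\qquad\qquad\text{(U)}\quad(\cC,\preceq,n_0)=(\cU,\leq_r,6).$$

\subsection{Isotonic statistics}
A sample may lie on either side of the unknown centre, so an increase in kurtosis may act on it as a convex map or as a concave one. This has the following consequence.
\begin{proposition}\label{noiso}
Let $T$ be a translation-invariant function of $x_1<\cdots<x_n$. Suppose that $T(\chi(x_1),\ldots,\chi(x_n))\geq T(x_1,\ldots,x_n)$ for every sample and every odd, strictly increasing $\chi$ that is convex on $[0,\infty)$. Then $T$ is constant.
\end{proposition}
Monotone power must therefore come from cancellation between different samples.

\section{Measuring kurtosis with a few observations}\label{measures}
Given $F,H\in\cS$, put $R_\tau=(1-\tau)R_F+\tau R_H$ for $\tau\in[0,1]$. For a triple $\z=(z_1,z_2,z_3)$ with $-1<z_1<z_2<z_3<1$, let $\z'=(-z_3,-z_2,-z_1)$ be its mirror image, and define
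$$d_\tau(\z)=R_\tau(z_1)+R_\tau(z_3)-2R_\tau(z_2),\qquad \Omega=\{\z:d_0(\z)<0<d_1(\z)\}.$$
The function $d_\tau(\z)$ is affine in $\tau$, and $d_\tau(\z')=-d_\tau(\z)$. Thus the triples in $\Omega$ cross zero upwards, and their mirror images cross downwards at the same time. Let $\Z$ be the ordered version of $(Z_1,Z_2,Z_3)$. For every bounded weight $w$,
\begin{equation}\label{flux}
\E\big[w(\Z)\{\one(d_1(\Z)>0)-\one(d_0(\Z)>0)\}\big]=\E\big[\{w(\Z)-w(\Z')\}\one(\Z\in\Omega)\big].
\end{equation}
The next lemma shows that upward crossings occur only to the right of the centre.

\begin{lemma}\label{crossing}
Let $F,H\in\cS$ and $F\leq_sH$. Every $\z\in\Omega$ satisfies $z_1+z_3>0$ and $z_2>0$. If $F,H\in\cU$, it also satisfies $z_2-z_1\geq z_3-z_2$. The open set $\Omega$ is nonempty unless $F$ and $H$ have the same type.
\end{lemma}

\begin{theorem}\label{midpoint}
Let $1\leq i<j<k\leq n$ and $i+k>n+1$. The probability $P(2X_{j:n}<X_{i:n}+X_{k:n})$ is strictly monotone on $(\cS,\leq_s)$ if $2j=i+k$, and on $(\cU,\leq_s)$ if $2j\geq i+k$.
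\end{theorem}
The smallest case says that
$$\kappa(F)=P(X_{4:4}-X_{3:4}>X_{3:4}-X_{2:4})$$
is a strictly monotone measure of kurtosis on all of $\cS$. More generally, the theorem gives non-randomised tests, which reject when at least $j$ observations lie below $(X_{i:n}+X_{k:n})/2$. We shall also need the four-point test
$$\phi^{(4)}=\tfrac34\one(2X_{3:4}<X_{2:4}+X_{4:4})+\tfrac14\one(2X_{3:4}<X_{1:4}+X_{4:4}).$$
The two triples involved have densities $2(1+z_1)$ and $2(z_2-z_1)$ relative to the law of $\Z$. Hence \eqref{flux} gives
\begin{equation}\label{four}
\beta_{\phi^{(4)}}(H)-\beta_{\phi^{(4)}}(F)=\E\big[(Z_1+Z_2+Z_3)\one(\Z\in\Omega)\big].
\end{equation}

For Lawrence's order we use six observations. Let $Y_1<Y_2<Y_3$ be the ordered values of $X_1,X_2,X_3$, and put
$$\phi^{(6)}=\frac12+\frac12\,\frac{Y_3-Y_2}{Y_3-Y_1}\,\sgn(Y_2-X_4)\,\one\big(X_5,X_6\in(Y_1,Y_3)\big).$$
\begin{theorem}\label{six}
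The power of $\phi^{(6)}$ is strictly monotone on $(\cU,\leq_r)$.
\end{theorem}

\section{A class of tests with monotone power}\label{tests}
\subsection{Finite sample properties}
Divide the sample into $\lfloor n/n_0\rfloor$ disjoint blocks of size $n_0$. In setting (S), call a block a success if the event defining $\kappa$ occurs. In setting (U), declare it a success with probability $\phi^{(6)}$. The number of successes is binomial, with a strictly monotone parameter in $(0,1)$. The \textit{block test} is the one-sided binomial test of size $\alpha$ under $G$, randomised at the critical value. Standard properties of binomial tests give the following.

\begin{corollary}\label{block}
In either setting, let $G\in\cC$ and $n\geq n_0$.
\begin{enumerate}
\item The block test is invariant, has strictly monotone power, and is consistent against every $F\in\cC$ satisfying $\mathcal H_1^G$.
\item Suppose that $G$ is unknown and an independent sample from it, of size at least $n_0$, is available. The one-sided randomised Fisher exact test for the two numbers of successes rejects with probability at most $\alpha$ if $F\preceq G$, and at least $\alpha$ if $G\preceq F$. It is consistent under $\mathcal H_1^G$ as both sample sizes grow.
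\end{enumerate}
\end{corollary}
These statements remain true if each block has its own location and scale.

Blocks discard information. To recover it, we use statistics of the whole sample and show that any decrease in their power is at most an exponentially small multiple of the increase in the power of $\phi^{(n_0)}$, applied to the first $n_0$ observations. The bound is relative, and it holds for all ordered pairs, however close or irregular. This is what allows an exact correction.

In setting (S), fix $\eta>0$. For $l=1,\ldots,L$, choose integers $(\frac12+\eta)n+1\leq i_l<k_l\leq n$ and a set $J_l$ of integers strictly between them. Assume that the sets $\{i_l,k_l\}\cup J_l$ are pairwise disjoint. Define
$$N_l=\#\{j\in J_l:2X_{j:n}<X_{i_l:n}+X_{k_l:n}\},$$
and let $N_l'$ be the same count for the sample $-X_1,\ldots,-X_n$.

In setting (U), fix $L\geq2$, levels $\frac12<u_1<\cdots<u_L<1$ and weights $\gamma_l>0$. With $k_l=\lceil nu_l\rceil$, define
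\begin{equation}\label{ranges}
S_l=X_{k_l:n}-X_{n+1-k_l:n},\qquad T_n=\sum_{l<L}\gamma_l\log(S_{l+1}/S_l).
\end{equation}
Let $\Lambda$ be a fixed $C^2$ CDF with $\Lambda(-1)=0$ and $\Lambda(1)=1$.

\begin{theorem}\label{correction}
The test $(\phi+\delta_n\phi^{(n_0)})/(1+\delta_n)$ has monotone power on $(\cC,\preceq)$ in the following cases.
\begin{enumerate}
\item In setting (S), $n\geq5$, the test $\phi$ is any increasing function of $(N_l,N'_l)_{l\leq L}$, and $\delta_n=n^4e^{-2\eta^2n}$.
\item In setting (U), $\phi=\Lambda(n(T_n-t))$ with $t\leq t_0$, $n\geq n_1$ and $\delta_n=e^{-cn}$. Here $t_0$ is arbitrary, while $c>0$ and $n_1$ depend only on $t_0$, $\Lambda$, the levels and the weights.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic properties}
In this subsection, $G\in\cC$ is centred at zero and has a continuous density $g$ that is positive on $\R$. Let $\mathcal L$ be the Hilbert space of even, mean-zero functions in $L^2(G)$. A \textit{path with score} $\ell\in\mathcal L$ is a family $F_t\in\cS$, $t\geq0$, centred at zero, whose densities satisfy
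$$\int\big(\sqrt{f_t}-\sqrt g-\tfrac t2\ell\sqrt g\big)^2dx=o(t^2),\qquad t\downarrow0.$$
Along such a path, $(f_t-g)/t\to\ell g$ in $L^1$. Hence $G^{-1}\circ F_t(x)=x-t\psi_\ell(x)+o(t)$, where
$$\psi_\ell(x)=-\frac1{g(x)}\int_0^x\ell\,dG.$$
Let $\cK$ be the cone of all $\ell\in\mathcal L$ such that, on $(0,\infty)$, $\psi_\ell$ is convex in setting (S), and $\psi_\ell(x)/x$ is increasing in setting (U). These are the directions of increasing kurtosis. Its dual cone is
$$\cK^*=\{a\in\mathcal L:\langle a,\ell\rangle\geq0\text{ for all }\ell\in\cK\}.$$
For a unit vector $a\in\mathcal L$, consider the score test
$$\phi_n^a=\one\Big(n^{-1/2}\sum_{i=1}^na(X_i)>c_\alpha\Big),$$
which uses the true centre and scale. Its power at $F_{t/\sqrt n}$ tends to $\Phi(t\langle a,\ell\rangle-c_\alpha)$. Thus $a\in\cK^*$ says that $\phi^a_n$ is monotone to first order at the single point $G$. Our main result turns this local, asymptotic property into a global, exact one.

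\begin{theorem}\label{main}
In either setting, let $G\in\cC$ be centred at zero, with a continuous positive density on $\R$, and let $a\in\cK^*$ have norm one. There are invariant randomised tests $\phi_n$, $n\geq n_0$, such that:
\begin{enumerate}
\item for every $n$, $\beta_{\phi_n}(G)=\alpha$ and $\beta_{\phi_n}$ is strictly monotone on $(\cC,\preceq)$;
\item $\beta_{\phi_n}(F)\to1$ for every $F\in\cC$ satisfying $\mathcal H_1^G$;
\item $\E_G|\phi_n-\phi_n^a|\to0$, so that $\beta_{\phi_n}(F_{t/\sqrt n})\to\Phi(t\langle a,\ell\rangle-c_\alpha)$ along every path with score $\ell$.
\end{enumerate}
\end{theorem}

For van Zwet's order, this is the best possible.
\begin{corollary}\label{envelope}
In setting (S), let $G$ be as in Theorem~\ref{main}. Let $F_t$ be a path with score $\ell$, and let $e>0$ be the distance from $\ell$ to $-\cK$. If tests $\phi_n$ have level $\alpha$ at every $F\in\cS$ centred at zero with $F\leq_sG$, then
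$$\limsup_{n}\beta_{\phi_n}(F_{t/\sqrt n})\leq\Phi(te-c_\alpha),\qquad t>0.$$
For a suitable $a$, the tests of Theorem~\ref{main} attain this bound for all $t$. Moreover, the conclusion of Theorem~\ref{main} fails for every unit vector $a\in\mathcal L\setminus\cK^*$.
\end{corollary}
The competing tests may use the centre, and they need not be monotone or unbiased. If $G\leq_sF_t$, then $\ell\in\cK$, so $e>0$ unless $\psi_\ell$ is linear, that is, unless the path is a change of scale to first order.

\section{When monotone power is impossible}\label{negative}
Neither unimodality in setting (U) nor symmetry in setting (S) can be removed.
\begin{theorem}\label{impossible}
Let $\phi$ be any test, based on any number of observations.
\begin{enumerate}
\item If $\beta_\phi$ is monotone on $(\cS,\leq_r)$, it is constant on the absolutely continuous members of $\cS$.
\item If $\beta_\phi$ is monotone on $(\cP,\leq_s)$, it is constant on the absolutely continuous members of $\cP$.
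\end{enumerate}
\end{theorem}
The same conclusions follow for every weaker order on these classes. Even in setting (S), the form of a monotone test is restricted.
\begin{proposition}\label{classical}
Let $\phi$ be invariant, with monotone power on $(\cS,\leq_s)$. Suppose that $n\leq3$, or that $\phi$ is continuous at every sample with exactly two distinct values. Then $\beta_\phi$ is constant on the absolutely continuous members of $\cS$.
\end{proposition}
So four observations are necessary as well as sufficient. The continuity condition covers one-sided tests based on Pearson's kurtosis, Geary's ratio, the sample L-kurtosis and the Shapiro--Wilk statistic, except for at most $n-1$ critical values in each case.

\section{An example: testing normality}\label{normal}
Let $G=\Phi$, and let $h_k$ be the monic Hermite polynomials. A normal scale mixture is the law $F$ of $\mu+\sigma X$, where $X\sim\Phi$, $\mu$ is constant, and $\sigma>0$ is random and independent of $X$. It belongs to $\cU$, and $\Phi\leq_rF$. Indeed, $\log|X|$ has a log-concave density, and adding an independent variable to such a variable increases it in the dispersive order \citep[Theorem 3.B.7]{shaked}. For a score $\ell$, let $\tilde\ell=\ell-\frac12\langle\ell,h_2\rangle h_2$ be its component orthogonal to the scale score.

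\begin{corollary}\label{gauss}
Let $F_t$ be a path through $\Phi$ with $\tilde\ell\neq0$. Tests that have level $\alpha$ under every $N(0,\sigma^2)$ have limiting power at most $\Phi(t\|\tilde\ell\|-c_\alpha)$ at $F_{t/\sqrt n}$. The tests of Theorem~\ref{main} attain this bound
\begin{enumerate}
\item in setting (S), if $\Phi\leq_sF_t$ for all $t$;
\item in setting (U), if every $F_t$ is a normal scale mixture.
\end{enumerate}
In each setting, one may also take $a=h_4/\sqrt{24}$, which gives tests asymptotically equivalent, under normality and contiguous alternatives, to Pearson's kurtosis test.
\end{corollary}
Like any locally optimal test, these tests are tuned to one direction, although their exact properties and their consistency hold over the whole class. For a general $a$, they are obtained by letting $L$ grow slowly with $n$. We make no claim about the speed at which the limiting power is approached.

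\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{noiso}]
Let $x$ and $y$ be ordered samples whose slopes $(y_{i+1}-y_i)/(x_{i+1}-x_i)$ increase with $i$. Translate them so that $x_1,y_1>0$ and $y_1/x_1$ is below the first slope. Linear interpolation through the origin gives an admissible $\chi$, so $T(y)\geq T(x)$. If the slopes decrease, the same argument on the negative half-line gives the same inequality. Exchanging $x$ and $y$, we get $T(x)=T(y)$ whenever the slopes are monotone. Finally, the slopes from any given sample to $(M,M^2,\ldots,M^n)$ increase for all large $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{crossing}]
The odd function $\chi=R_H\circ R_F^{-1}$ is convex, hence superadditive, on the positive part of its domain. If $x_1<x_3$ and $c=(x_1+x_3)/2\geq0$, then
\begin{equation}\label{jensen}
\chi(x_1)+\chi(x_3)\geq2\chi(c).
\end{equation}
For $x_1\geq0$ this is convexity, and for $x_1<0$ it is superadditivity applied to $x_3=c+c+|x_1|$. By oddness, \eqref{jensen} is reversed when $c\leq0$. Now put $x_i=R_F(z_i)$. If $z_1+z_3\leq0$ and $d_0(\z)<0$, then $\chi(x_1)+\chi(x_3)\leq2\chi(c)<2\chi(x_2)$, so $\z\notin\Omega$. Hence $z_1+z_3>0$ on $\Omega$.

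At the time $\tau$ when $d_\tau(\z)=0$, we have $2R_\tau(z_2)=R_\tau(z_1)+R_\tau(z_3)>0$, so $z_2>0$. If $F,H\in\cU$, the law of $R_\tau(Z_1)$ is in $\cU$. It then gives at least as much mass to an interval ending at $R_\tau(z_2)>0$ as to an equally long interval starting there. Hence $z_2-z_1\geq z_3-z_2$.

If $\chi$ is not linear, \eqref{jensen} is strict for some $0<x_1<x_3$. Taking $x_2$ slightly above $c$ gives a point of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{midpoint}]
The density $w$ of $(Z_{i:n},Z_{j:n},Z_{k:n})$ relative to the law of $\Z$ is proportional to $(1+z_1)^{i-1}(z_2-z_1)^{j-i-1}(z_3-z_2)^{k-j-1}(1-z_3)^{n-k}$. Therefore
$$\frac{w(\z)}{w(\z')}=\Big(\frac{1+z_1}{1-z_3}\Big)^{i+k-n-1}\Big(\frac{z_2-z_1}{z_3-z_2}\Big)^{2j-i-k}.$$
By Lemma~\ref{crossing}, this exceeds one on $\Omega$ in both cases. Apply \eqref{flux}.
\end{proof}

For setting (U), we use the following notation. Let $F\leq_rH$ in $\cU$, fix $\tau\in(0,1)$, and write $R=R_\tau$. This function is convex on $[0,1)$, so $R(v)/v$ is increasing. The function
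$$\vartheta=\frac{\partial}{\partial\tau}\log|R_\tau|=\frac{R_H-R_F}{R_\tau}$$
is even, and it is bounded, continuous and increasing on $(0,1)$. Define
$$D(\tau)=\iint_{0<p<q<1}pq^3\,\frac{R(p)}{R(q)}\,\{\vartheta(q)-\vartheta(p)\}\,dp\,dq.$$
This is positive unless $F$ and $H$ have the same type. The logarithmic derivative in $\tau$ of any spacing $R_\tau(z_2)-R_\tau(z_1)$ lies between $-1/(1-\tau)$ and $1/\tau$. This justifies the differentiations under the integral sign below. The integrals concerned are continuous at $\tau=0,1$ by dominated convergence.

\begin{proof}[Proof of Theorem~\ref{six}]
We prove the stronger statement
\begin{equation}\label{sixbound}
\beta_{\phi^{(6)}}(H)-\beta_{\phi^{(6)}}(F)\geq\frac3{64}\int_0^1D(\tau)\,d\tau.
\end{equation}
Put $\rho(\z)=\{R(z_3)-R(z_2)\}/\{R(z_3)-R(z_1)\}$ and $w(\z)=z_2(z_3-z_1)^2$. Integrating out $X_4,X_5,X_6$, the power at time $\tau$ is $\frac12+\frac18\E[w(\Z)\rho(\Z)]$, where $\Z$ has density $3/4$. Write a dot for $\partial/\partial\tau$. The product $w\dot\rho$ is unchanged by $\z\mapsto\z'$. So the derivative of the power is $3/16$ times the integral, over $0<v_1<v_2<v_3<1$, of the sum of $w\dot\rho$ over the four triples
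$$(\pm v_1,v_2,v_3),\qquad(-v_2,\pm v_1,v_3).$$
Let $r_i=R(v_i)$ and $\vartheta_{ij}=\vartheta(v_j)-\vartheta(v_i)$. As $\rho$ is scale-invariant, we may calculate with $\dot r_1=-\vartheta_{12}r_1$, $\dot r_2=0$ and $\dot r_3=\vartheta_{23}r_3$. The first two triples contribute
\begin{multline*}
\vartheta_{12}v_2r_1(r_3-r_2)\Big\{\Big(\frac{v_3+v_1}{r_3+r_1}\Big)^2-\Big(\frac{v_3-v_1}{r_3-r_1}\Big)^2\Big\}\\
+\vartheta_{23}v_2r_3\Big\{(r_2+r_1)\Big(\frac{v_3+v_1}{r_3+r_1}\Big)^2+(r_2-r_1)\Big(\frac{v_3-v_1}{r_3-r_1}\Big)^2\Big\}.
\end{multline*}
The first term is nonnegative because $v_1/r_1\geq v_3/r_3$. The second is at least $\frac14\vartheta_{23}v_2v_3^2r_2/r_3$. The last two triples contribute
$$v_1(v_2+v_3)^2\frac{2r_1}{r_2+r_3}\Big(\vartheta_{12}+\frac{r_3\,\vartheta_{23}}{r_2+r_3}\Big)\geq\frac12\vartheta_{13}v_1v_3^2\frac{r_1}{r_3}.$$
Integrate out $v_1$ in the first lower bound and $v_2$ in the second. The coefficient of $\{\vartheta(q)-\vartheta(p)\}R(p)/R(q)$ becomes $\frac14p^2q^2+\frac12p(q-p)q^2\geq\frac14pq^3$. This gives \eqref{sixbound}.
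\end{proof}

\begin{proof}[Proof of Theorem~\ref{correction}, part 1]
Let $F\leq_sH$ in $\cS$. By \eqref{four}, it suffices to prove
\begin{equation}\label{goal}
\beta_\phi(H)-\beta_\phi(F)\geq-\delta_n\E\big[(Z_1+Z_2+Z_3)\one(\Z\in\Omega)\big].
\end{equation}
Follow the sample $R_\tau(Z_1),\ldots,R_\tau(Z_n)$ as $\tau$ goes from 0 to 1. The ranks do not change, so $\phi$ changes only when $d_\tau$ crosses zero for some triple. Almost surely, no triple has $d_0=0$ or $d_1=0$, and no two triples cross at the same time. For the last claim, condition on all variables except one that belongs to the first triple only. This fixes the crossing time of the second triple, and at most three values of the remaining variable make the first triple equally spaced at that time.

Let $\W=(Z_4,\ldots,Z_n)$, and let $\Delta(\z,\W)\in[-1,1]$ be the jump of $\phi$ when the triple $\z$ crosses in the sample generated by $(\z,\W)$. Summing the jumps, and using exchangeability and the symmetry of $\Z$, we get
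\begin{equation}\label{jumps}
\beta_\phi(H)-\beta_\phi(F)=\binom n3\E\big[\{\Delta(\Z,\W)+\Delta(\Z',\W)\}\one(\Z\in\Omega)\big].
\end{equation}
Call a triple \textit{upper} if its ranks are $(i_l,j,k_l)$ for some $l$ and $j\in J_l$, and \textit{lower} if they are $(n+1-k_l,n+1-j,n+1-i_l)$. Other triples cause no jump. An upward crossing raises $N_l$ if the triple is upper, and lowers $N_l'$ if it is lower. A downward crossing does the opposite.

Fix $\z\in\Omega$. Two events must both occur for $\Delta(\z,\W)+\Delta(\z',\W)$ to be negative.

First, one of the jumps is negative, so $\z$ is lower or $\z'$ is upper. Since $z_2>0$, at least $j-2\geq(\frac12+\eta)n$ coordinates of $\W$ then have the same sign.

Second, some coordinate of $\W$ lies in $V=\bigcup_{i=1}^3[z_i',z_i]$; note that $z_i'<z_i$ by Lemma~\ref{crossing}. Suppose not. Then $\z$ and $\z'$ have the same ranks, and the two samples have the same order statistics at all other ranks. The index sets of the $2L$ counts are disjoint, so at most one count involves the triple, and all the other counts agree in the two samples. That count moves between $\#\{j'\in J_l:j'<j\}$ and the next integer, in opposite directions for $\z$ and $\z'$. Hence the two jumps cancel.

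We have $P(Z_4\in V)\leq\frac12\sum_i(z_i-z_i')=z_1+z_2+z_3$. Take a union bound over the coordinate that lies in $V$, and apply Hoeffding's inequality to the signs of the other $n-4$. This gives
$$\E[\Delta(\z,\W)+\Delta(\z',\W)]\geq-2(n-3)(z_1+z_2+z_3)\cdot2e^{-2\eta^2n}.$$
Since $4(n-3)\binom n3\leq n^4$, substitution in \eqref{jumps} proves \eqref{goal}.
\end{proof}

Part 2 requires a lemma. We write $R_\tau(z)$ for the vector $(R_\tau(z_i))_{i\leq m}$.
\begin{lemma}\label{smooth}
Let $m\geq4$, and let $\varphi$ be a bounded invariant $C^2$ function of $x_1<\cdots<x_m$, with $|\partial_i\varphi|\leq M/(x_m-x_1)$ and $|\partial_i^2\varphi|\leq M/(x_m-x_1)^2$. Let $w$ be a $C^1$ function on $(-1,1)^m$ that vanishes unless $z_1<\cdots<z_m$, with $|w|,|\partial_iw|\leq\epsilon(z_m-z_1)^4$. If $F\leq_rH$ in $\cU$, then
$$\Big|\frac d{d\tau}\int\varphi(R_\tau(z))w(z)\,dz\Big|\leq C_mM\epsilon D(\tau),$$
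where $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
Put $x=R(z)$ and $q=\max_i|z_i|$. Since $R$ is odd and $R(v)/v$ increases,
\begin{equation}\label{width}
z_m-z_1\leq2q,\qquad\frac{z_m-z_1}{x_m-x_1}\leq\frac{2q}{R(q)}.
\end{equation}
The derivative is $\int\sum_i\vartheta(z_i)x_i\partial_i\varphi(x)w(z)\,dz$, and each summand is bounded by \eqref{width}. Both this expression and $D(\tau)$ are linear in $\vartheta$. Both vanish for constant $\vartheta$, since $\sum_ix_i\partial_i\varphi=0$. As $\vartheta(z)=\vartheta(1-)-\int\one(|z|<v)\,d\vartheta(v)$, it suffices to treat $\vartheta(z)=-\one(|z|<v)$. In that case
$$D(\tau)=\int_0^vpR(p)\,dp\int_v^1\frac{q^3}{R(q)}\,dq.$$
The region $q<v$ contributes nothing, again because $\sum_ix_i\partial_i\varphi=0$.

Consider the $i$th summand on $|z_i|<v<q$. Fix the other coordinates, which determine $q$, and put $\Gamma(z_i)=\partial_i\varphi(x)w(z)$, with value zero where the coordinates are not increasing. As $R$ is odd, the integral over $z_i$ is
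$$-\int_0^vR(p)\{\Gamma(p)-\Gamma(-p)\}\,dp.$$
The function $\Gamma$ is absolutely continuous on $[-v,v]$, and \eqref{width} gives
$$|\Gamma'(u)|\leq16M\epsilon q^4\Big\{\frac1{R(q)}+\frac{R'(u)}{R(q)^2}\Big\}.$$
Since $R(p)/R(q)\leq p/q$, it follows that $|\Gamma(p)-\Gamma(-p)|\leq64M\epsilon pq^3/R(q)$. Now integrate over the other coordinates, for which $q$ has density at most $2^{m-1}(m-1)$, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{correction}, part 2]
The test is a function $\varphi$ of $m=2L$ order statistics. Its derivatives vanish unless $T_n\leq t_0+1$. Each term of $T_n$ is nonnegative, so on this set $S_1/S_L$ is bounded away from zero. Hence $\varphi$ satisfies the assumptions of Lemma~\ref{smooth} with $M=O(n^2)$.

Let $\pi_n$ be the joint density of the corresponding order statistics of $Z_1,\ldots,Z_n$. These converge to the point $z^*$ with coordinates $\pm(2u_l-1)$. Choose a neighbourhood of $z^*$ in which the two coordinates defining each $S_l$ have opposite signs, and both are smaller in absolute value than those defining $S_{l+1}$. There, $\partial\log S_l/\partial\tau$ is an average of $\vartheta$ at the two coordinates, so it increases with $l$. Hence $\varphi(R_\tau(z))$ increases with $\tau$. Let $\zeta$ be a fixed smooth function with values in $[0,1]$, supported in this neighbourhood and equal to one near $z^*$. Then $\int\varphi(R_\tau(z))\zeta\pi_n\,dz$ is increasing.

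It remains to treat $w=(1-\zeta)\pi_n$. Put $z_0=-1$, $z_{m+1}=1$ and $p_i=(z_{i+1}-z_i)/2$. Then $\pi_n=2^{-m}n!\prod_{i=0}^mp_i^{n_i}/n_i!$, where $n_i/n$ tends to the positive value of $p_i$ at $z^*$. Thus $\pi_n$ and its first derivatives are bounded by $n^{C}\prod_ip_i^4$ times the multinomial probability of the counts $(n_i-5)_i$ under the cell probabilities $(p_i)_i$. Where $\zeta\neq1$, some $p_i$ is bounded away from its value at $z^*$, so this probability is exponentially small by Hoeffding's inequality. Since $p_1\leq z_m-z_1$, Lemma~\ref{smooth} applies with $\epsilon=e^{-2cn}$, for some $c>0$ and all large $n$. Therefore
$$\beta_\phi(H)-\beta_\phi(F)\geq-C'n^2e^{-2cn}\int_0^1D(\tau)\,d\tau,$$
and \eqref{sixbound} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textit{Step 1: the dual cone.} For $x>0$, let
$$I_x(u)=\frac{2G(x)-1-\one(|u|\leq x)}{2g(x)}.$$
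The map $x\mapsto I_x$ is continuous into $\mathcal L$, and $\langle I_x,\ell\rangle=\psi_\ell(x)$. For $0<x<y$, put $a_{x,y}=I_x+I_y-2I_{(x+y)/2}$ in setting (S), and $a_{x,y}=I_y/y-I_x/x$ in setting (U). A continuous midpoint-convex function is convex, so in both settings $\cK=\{\ell:\langle a_{x,y},\ell\rangle\geq0\text{ for all }x<y\}$. By the bipolar theorem, $\cK^*$ is the closed convex cone generated by the $a_{x,y}$. Hence the following sums, with all $\gamma_l>0$, are dense in $\cK^*$:
\begin{itemize}
\item in setting (S), $\sum_{l\leq L}\gamma_la_{x_l,y_l}$, where the $3L$ points $x_l$, $m_l=(x_l+y_l)/2$ and $y_l$ are distinct;
\item in setting (U), $\sum_{l<L}\gamma_la_{x_l,x_{l+1}}$, where $0<x_1<\cdots<x_L$.
\end{itemize}

\textit{Step 2: finite sums.} Let $a$ be such a sum, of norm one. Under $G$, write $\nu_n=\F_n-G$ and $\bar I_x=n^{-1}\sum_iI_x(X_i)$. The standard expansion of sample quantiles is $X_{\lceil nG(x)\rceil:n}=x-\nu_n(x)/g(x)+o_P(n^{-1/2})$ \citep[Corollary 21.5]{vaart}. The sum of $\nu_n(x)$ and its version for the reflected sample is $-2g(x)\bar I_x$.

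In setting (S), take $i_l=\lceil nG(x_l)\rceil$ and $k_l=\lceil nG(y_l)\rceil$, and let $J_l$ consist of the integers within $\eta n$ of $nG(m_l)$. For a small fixed $\eta$ and all large $n$, the assumptions of Theorem~\ref{correction} hold. With probability tending to one, $N_l$ differs from $n\F_n((X_{i_l:n}+X_{k_l:n})/2)$ by a non-random constant. By the asymptotic equicontinuity of the empirical process,
$$\F_n\Big(\frac{X_{i_l:n}+X_{k_l:n}}2\Big)=G(m_l)+\nu_n(m_l)-\frac{g(m_l)}2\Big\{\frac{\nu_n(x_l)}{g(x_l)}+\frac{\nu_n(y_l)}{g(y_l)}\Big\}+o_P(n^{-1/2}).$$
Add the reflected version, and put $T_n=n^{-1}\sum_l\gamma_l(N_l+N_l')/g(m_l)$. For non-random $t_n$,
\begin{equation}\label{linear}
T_n=t_n+\frac1n\sum_{i=1}^na(X_i)+o_P(n^{-1/2}).
\end{equation}
In setting (U), take $u_l=G(x_l)$. Then $S_l/2=x_l+\bar I_{x_l}+o_P(n^{-1/2})$, so the statistic \eqref{ranges} satisfies \eqref{linear}, with $t_n$ constant.

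Let $\phi$ reject for large $T_n$. In setting (S), randomise at the critical value; in setting (U), take $\phi=\Lambda(n(T_n-t))$. For large $n$, the critical value can be chosen so that
$$\beta_\phi(G)=(1+\delta_n)\alpha-\delta_n\beta_{\phi^{(n_0)}}(G).$$
In setting (U) this is possible with $t\leq t_0=t_n+1$, because the right side tends to $\alpha$. The corrected test of Theorem~\ref{correction} is then invariant, has size $\alpha$, and has monotone power. By \eqref{linear} and the central limit theorem, its $L^1(G^n)$ distance from $\phi_n^a$ tends to zero.

\textit{Step 3: general $a$.} Choose unit vectors $a_r\to a$ of the above form. By the bivariate central limit theorem, $\lim_r\lim_n\E_G|\phi_n^{a_r}-\phi_n^a|=0$. Use the test of Step 2 for $a_{r(n)}$, where $r(n)\to\infty$ slowly enough. For all large $n$, this gives invariant tests of size $\alpha$ with monotone power that satisfy assertion 3.

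\textit{Step 4: strictness and consistency.} For large $n$, apply the block test at level $\alpha_n=\alpha/n$ to the last $n_0\lfloor\sqrt n\rfloor$ observations. It is still consistent, since its critical proportion tends to the success probability under $G$ by Hoeffding's inequality. Apply the test of Step 3 to the other observations, multiplying it by $(\alpha-\alpha_n)/\{\alpha(1-\alpha_n)\}<1$. Reject if either test rejects. If their powers are $\beta_1$ and $\beta_2<1$, the combined power is $1-(1-\beta_1)(1-\beta_2)$. This is strictly monotone, equals $\alpha$ at $G$, and tends to one under $\mathcal H_1^G$. Since $\alpha_n\to0$ and only $o(n)$ observations were set aside, the equivalence with $\phi_n^a$ is preserved. The local power follows from local asymptotic normality and Le Cam's third lemma \citep[Theorem 7.2 and Example 6.7]{vaart}. For the finitely many remaining $n\geq n_0$, use the block test alone.
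\end{proof}

\begin{proof}[Proof of Corollary~\ref{envelope}]
We first show that every $k\in-\cK$ is the score of a path $H_t\leq_sG$. The function $\psi=\psi_k$ is concave on $[0,\infty)$, with $\psi(0)=0$. Let $\Psi_t$ be the flow of $\dot x=\psi(x)$ on $(0,\infty)$. It exists for all $t\geq0$, since $\psi$ is locally Lipschitz and $\psi(x)/x$ decreases. For $x<y$,
$$\log\frac{\Psi_t(y)-\Psi_t(x)}{y-x}=\int_0^t\frac{\psi(\Psi_s(y))-\psi(\Psi_s(x))}{\Psi_s(y)-\Psi_s(x)}\,ds.$$
The right side decreases in $x$ and in $y$, so $\Psi_t$ is strictly increasing and concave.

Let $J$ be one of the at most two maximal subintervals of $(0,\infty)$ on which $\psi\neq0$. In the coordinate $y=\int dx/\psi(x)$, the flow on $J$ is $y\mapsto y+t$, and $G$ has density $p=g|\psi|=|\int_0^xk\,dG|$. This density tends to zero at both ends of $J$, and $dp/dy=-kp$. Hence $\sqrt p$, extended by zero, belongs to the Sobolev space $H^1(\R)$, with derivative $-k\sqrt p/2$. It follows that
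$$\sqrt{p(\cdot-t)}=\sqrt p+\tfrac t2k\sqrt p+o(t)\quad\text{in }L^2.$$
Where $\psi=0$, nothing moves, and $k=0$ almost everywhere. So, for $X\sim G$, the law of $\sgn(X)\Psi_t(|X|)$ is differentiable in quadratic mean with score $k$. Replace $\Psi_t$ on $[0,t^3]$ by its chord from the origin. This preserves concavity, removes a possible gap at the centre, and changes the law by $O(t^3)$ in total variation. The resulting $H_t$ is the required path.

Now let $k$ be the projection of $\ell$ on the closed convex cone $-\cK$. By local asymptotic normality, the log-likelihood ratio of $F_{t/\sqrt n}^n$ to $H_{t/\sqrt n}^n$ is asymptotically $N(-t^2e^2/2,t^2e^2)$ under the latter. The Neyman--Pearson lemma gives the bound. By the properties of projections on cones, $a=(\ell-k)/e$ belongs to $\cK^*$ and $\langle a,\ell\rangle=e$, so Theorem~\ref{main} attains it.

Finally, if $a\notin\cK^*$, then $\langle a,k\rangle>0$ for some $k\in-\cK$. Along the corresponding path $H_t\leq_sG$, assertion 3 of Theorem~\ref{main} would give limiting power above $\alpha$, contradicting assertion 1.
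\end{proof}

The negative results use distributions made of two distant clusters. Let $\mathcal D$ be the set of quantile functions $Q\in C^2[0,1]$ with $Q'>0$. They correspond to densities that are $C^1$ and positive on a compact interval, and zero outside it. Let $Y=(Y_1,\ldots,Y_n)$ be a sample from such a distribution. For $\lambda>-Q(0)$, let $b(\lambda,Q)$ be the power of $\phi$ when the observations are $\pm(\lambda+Y_i)$, with independent fair signs.

Given $(\lambda,Q)$ and $(\tilde\lambda,\tilde Q)$, let $\chi$ map $\tilde\lambda+\tilde Q(v)$ to $\lambda+Q(v)$, and extend it linearly down to the origin. For fixed $\lambda,Q,\tilde Q$ and all large $\tilde\lambda$, the ratio $\chi(x)/x$ is increasing. If $Q'/\tilde Q'$ is increasing, then $\chi$ is also convex for all large $\tilde\lambda$. The two laws have a gap at the centre. To close it, replace $\lambda+Q$ and $\tilde\lambda+\tilde Q$ on $[0,\epsilon]$ by their chords from the origin. This gives ordered members of $\cS$ within $\epsilon$ of the original laws in total variation. Letting $\epsilon\to0$, we obtain
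\begin{equation}\label{clusters}
\limsup_{\lambda\to\infty}b(\lambda,\tilde Q)\leq\liminf_{\lambda\to\infty}b(\lambda,Q).
\end{equation}
This holds for all $Q,\tilde Q\in\mathcal D$ if the power is monotone on $(\cS,\leq_r)$. It holds whenever $Q'/\tilde Q'$ increases if the power is monotone on $(\cS,\leq_s)$. In both cases, $b(Q)=\lim_\lambda b(\lambda,Q)$ exists.

\begin{proof}[Proof of Theorem~\ref{impossible}]
We may assume that $\phi$ is symmetric in its arguments.

1. The power is unchanged by translating $F$. Average $\phi$ over translations by $t\in[0,T]$, and take a weak-$*$ limit point in $L^\infty(\R^n)$ as $T\to\infty$. This preserves the power at absolutely continuous members of $\cS$ and at their limits in total variation. So we may assume that $\phi$ is translation-invariant as an element of $L^\infty$.

By \eqref{clusters}, $b(Q)$ equals a constant $c$. For $s\in\{-1,1\}^n$, put
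$$f_s(x)=\phi(s_1x_1,\ldots,s_nx_n)-c,\qquad f=2^{-n}\sum_sf_s,$$
and let $A_{s,\lambda}$ be the operator of translation by the vector $\lambda s$. We have $\E f(Y_1+\lambda,\ldots,Y_n+\lambda)\to0$ for every $Q\in\mathcal D$. As $f$ is symmetric, polarisation extends this to products of different positive $C^1$ densities on a common compact interval. These products span a dense subspace of $L^1(\R^n)$. Hence $A_{s,\lambda}f\to0$ weak-$*$ for $s=(1,\ldots,1)$. Since $f$ is even in each coordinate, the same holds for every $s$.

On the other hand, $A_{s,\lambda}f_s=f_s$, and translations commute. Therefore
$$\prod_s(\mathrm{Id}-A_{s,\lambda_s})f=0\qquad\text{for all }(\lambda_s)_s.$$
Let the $\lambda_s$ tend to infinity one at a time. Translations are weak-$*$ continuous, so each step removes one factor, and we conclude that $f=0$. Thus $\beta_\phi(F)=c$ for every absolutely continuous $F\in\cS$.

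2. Dilating the upper half of a distribution about its median gives an equivalent distribution in $\leq_s$, so it preserves the power. Consider $F=\frac12(P_1+P_2)$, where $P_1$ and $P_2$ have positive densities on disjoint compact intervals, with $P_1$ on the left. Filling the gap with a vanishing mass, we can place the median at either end of the gap. Hence $\beta_\phi(F)$ is unchanged when $P_2$ is dilated about either end. Composing these operations, it is unchanged by any increasing affine map of $P_2$ that leaves it to the right of $P_1$.

Suppose that $\beta_\phi$ is not constant on absolutely continuous laws. Let $m\geq1$ be the largest integer such that
$$\int\phi\,d\mu_1\cdots d\mu_m\,dF^{n-m}\neq0$$
for some absolutely continuous $F$ and some absolutely continuous signed measures $\mu_i$ of total mass zero. By maximality, this integral does not depend on $F$. The measures $\mu_i=\xi_i'\,dx$, with $\xi_i\in C_c^\infty(\R)$, are dense among the admissible ones. So the integral equals $K(\xi_1\otimes\cdots\otimes\xi_m)$ for a nonzero symmetric Schwartz distribution $K$ on $\R^m$.

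Among the points $x_1\leq\cdots\leq x_m$ in the support of $K$, choose one for which the multiplicity $r$ of the largest coordinate is minimal. Choose $c<x_m$ above all the smaller coordinates. For suitable $\xi_1,\ldots,\xi_{m-r}$ supported in $(-\infty,c)$, the symmetric distribution
$$K_0=K(\xi_1\otimes\cdots\otimes\xi_{m-r}\otimes\cdot\,)$$
on $(c,\infty)^r$ is nonzero. By the minimality of $r$, it is supported on the diagonal.

Take $\xi_{m-r+1},\ldots,\xi_m$ supported in $(c,\infty)$. Let $P_1$ and $P_2$ be uniform on compact intervals on either side of $c$ that contain the respective supports. Apply the first paragraph to $\frac12(P_1+P_2)+\sum_it_i\mu_i$, for small $t_i$, and compare the coefficients of $t_1\cdots t_m$. This shows that $K_0$ is unchanged when one increasing affine map is applied to all the arguments of a test function, provided that its support stays in $(c,\infty)^r$.

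A distribution supported on a linear subspace is locally a finite sum of transversal derivatives of uniquely determined distributions on that subspace \citep[Theorem 2.3.5]{hormander}. By translation invariance, these are constants. Hence
$$K_0(\zeta)=\int(P(\partial)\zeta)(t,\ldots,t)\,dt$$
for a polynomial $P$. Under dilation by $\sigma$, the part of degree $j$ is multiplied by $\sigma^{1-j}$, so only the part of degree one remains. By symmetry, we may then take $P(\partial)$ proportional to $\partial_1+\cdots+\partial_r$. The integrand is now a derivative in $t$, so $K_0=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{classical}]
We claim that, for a constant $c$ not depending on $Q$,
\begin{equation}\label{limit}
b(Q)=2^{-n}\E[\phi(Y)+\phi(-Y)]+c.
\end{equation}
The first term comes from the two sign vectors whose entries are all equal. Under the continuity assumption, scale invariance shows that every other sign vector $s$ contributes $2^{-n}\phi(s)$ in the limit, which proves the claim.

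For $n\leq3$, it suffices to treat $n=3$. Averaging over permutations and reflection, we may write $\phi=f(\rho)$, where $\rho$ is the logarithm of the ratio of the larger spacing to the smaller one. Put $f=0$ on the negative half-line. If the first two observations lie in one cluster and the third in the other, then
$$\rho=\log(2\lambda)-\log|Y_1-Y_2|+o(1).$$
The error is a function of $\min(Y_1,Y_2)$ and $Y_3$, and $\log|Y_1-Y_2|$ has a density given these variables. By the continuity of translation in $L^1$, $\E f(\rho)=\E f(\log(2\lambda)-\log|Y_1-Y_2|)+o(1)$. This converges, because $b(\lambda,Q)$ does. Averaging over $\log(2\lambda)\in[0,T]$ identifies the limit as $\lim_TT^{-1}\int_0^Tf$, which does not depend on $Q$. This proves \eqref{limit}.

Let $Q^-(v)=-Q(1-v)$. By \eqref{limit}, $b(Q^-)=b(Q)$. If $Q'/\tilde Q'$ increases, so does $(\tilde Q^-)'/(Q^-)'$, and \eqref{clusters} gives
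$$b(\tilde Q)\leq b(Q)=b(Q^-)\leq b(\tilde Q^-)=b(\tilde Q).$$
For any $\tilde Q\in\mathcal D$, this applies with $Q(v)=e^{Mv}$ for all large $M$. So $b$ is constant, and hence so is $\E[\phi(Y)+\phi(-Y)]$. The laws given by $\mathcal D$ are dense in total variation among the absolutely continuous laws. Taking $Y$ symmetric completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{gauss}]
The path $N(0,(1+ct)^2)$ has score $ch_2$. Comparing $F_t$ with it, as in the proof of Corollary~\ref{envelope}, gives the bound. To attain the bound, it suffices to show that $\tilde\ell\in\cK^*$ and to take $a=\tilde\ell/\|\tilde\ell\|$.

1. For even $j\geq2$, we have $\psi_{h_j}=h_{j-1}$. Expansion in Hermite polynomials gives, for $k_1,k_2\in\mathcal L$ and $X\sim\Phi$,
$$\langle k_1,k_2\rangle=\E[\psi_{k_1}(X)\psi_{k_2}(X)]+\E[\psi_{k_1}'(X)\psi_{k_2}'(X)].$$
Put $\psi=\psi_{\tilde\ell}$. Since $\tilde\ell\perp h_2$, we have $\E\psi'(X)=\E[X\psi(X)]=0$. The functions $\Phi^{-1}\circ F_t$ are concave on $(0,\infty)$, so $\ell$ and $\tilde\ell$ belong to $\cK$. For $k\in\cK$, the four functions $\psi'$, $\psi_k'$, $\psi(x)/x$ and $\psi_k(x)/x$ are increasing in $|x|$. Apply Chebyshev's association inequality to the first pair under $d\Phi$, and to the second pair under $x^2d\Phi$. Both terms of $\langle\tilde\ell,k\rangle$ are then nonnegative.

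2. For a scale mixture, $f_t/g$ is a convex function of $x^2$. So is $\ell$, which is the almost everywhere limit of a subsequence of $(f_t/g-1)/t$, and so is $\tilde\ell$. Being nonzero and orthogonal to $1$ and $x^2$, the function $\tilde\ell$ is not monotone on $(0,\infty)$. Hence it decreases on $(0,x_0)$ and increases on $(x_0,\infty)$, for some $x_0>0$. Let $k\in\cK$. Subtracting a multiple of $h_2$, which does not change $\langle\tilde\ell,k\rangle$, we may assume that $\psi_k(x_0)=0$. Then $\psi_k\leq0$ on $(0,x_0)$ and $\psi_k\geq0$ on $(x_0,\infty)$. Write
$$\tilde\ell(u)-\tilde\ell(x_0)=\int_{x_0}^\infty\one(|u|>x)\,d\tilde\ell(x)+\int_0^{x_0}\one(|u|\leq x)\,d(-\tilde\ell)(x).$$
Both terms are nonnegative and square-integrable. Fubini's theorem therefore gives $\langle\tilde\ell,k\rangle=2\int_0^\infty g\psi_k\,d\tilde\ell\geq0$.

Finally, $h_4=x^4-6x^2+3$ is convex in $x^2$ and orthogonal to $1$ and $x^2$. By part 2 it lies in the dual cone of setting (U), which is contained in that of setting (S). Under $\Phi$, the sample kurtosis is $3+n^{-1}\sum_ih_4(X_i)+o_P(n^{-1/2})$, which proves the last assertion.
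\end{proof}

\end{document}
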